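\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\NC}[1]{\mathcal{N}^{C}_{#1}}
\newcommand{\NT}[1]{\mathcal{N}^{T}_{#1}}
\newcommand{\Nk}[1]{\mathcal{N}^{k\text{-hop}}_{#1}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Observer-based STL Task Satisfaction for Multi-agent Systems with Acyclic Task and Cluster Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zaccherini, Liu and Dimarogonas: their decentralized controller, fed by a $k$-hop observer, makes fully actuated agents with bounded disturbances satisfy Signal Temporal Logic (STL) tasks. We assume a connected network, acyclic task and cluster graphs, communication between task neighbors of the same cluster, well-posed tasks with nonvanishing gradients, and suitably tuned funnels containing the initial state. These hypotheses follow from the original ones. One weighted Lyapunov function bounds all task and estimation errors together, so neither an observer convergence theorem nor an induction over clusters is needed. An example shows that acyclicity of the cluster graph cannot be dropped from our statement.
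\end{abstract}

\noindent\textbf{Keywords:} Multi-agent systems, Signal Temporal Logic, Observer-based control, Prescribed performance, Diagonal stability.

\section{Introduction}
The agents of a multi-agent system (MAS) often have to meet joint requirements by given deadlines, using local information only. Signal Temporal Logic (STL) \citep{MN04} expresses such requirements. Prescribed Performance Control (PPC) \citep{BR08} can enforce them by keeping a measure of their satisfaction inside a time-varying funnel \citep{LD21,LSD25}.

When a task involves agents that do not communicate, some states have to be estimated. \citet[Thm.~23]{Z26a}, referred to below as ZLD, show that PPC still achieves the tasks if the estimates come from the $k$-hop Prescribed Performance State Observer ($k$-hop PPSO) of \citet{Z25b}. Their proof groups the agents into clusters. For a leaf cluster it derives $\dot V\le-\kappa V+b$ and obtains invariance from the auxiliary function $1-\exp(-V)$. It then invokes the convergence theorem of the observer, which rests on a second analysis of this kind, carries out a third for the non-leaf clusters, and iterates up to the roots. The extended version \citep{Z26b} includes its own analysis of the observer and also relies on decoupling it from the controller.

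In this paper we do not separate the two. Observer and controller apply the same kind of feedback to different errors, so the whole closed loop obeys one equation, in which a matrix $A$ multiplies the vector of all feedback terms. A diagonal scaling makes the quadratic form of $A$ positive definite. The corresponding weighted sum of squared errors satisfies $\dot V\le\text{const}$, and this suffices, because only an exit from the funnels in finite time has to be excluded. The only result we quote is the existence and continuation theorem for ordinary differential equations.

Theorem~\ref{thm:main} keeps the dynamics, observer, controller and design rules of ZLD, with two changes in the hypotheses. First, we assume that the graph of clusters is acyclic. ZLD use this property too, but infer it from acyclicity of the task graph, which is not enough (Section~\ref{sec:case}). Second, we weaken their condition on the robustness functions to a nonvanishing gradient and a boundedness requirement. Their printed hypotheses imply ours (Proposition~\ref{prop:printed}), so no case of their theorem is lost.

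The tools are classical. Weighted sums of Lyapunov functions and diagonal stability are standard for interconnected systems; see \citet{BBP78} and \citet[Sec.~9.5]{Kh02}. \citet{Z26c} use diagonal weights for the observer alone on directed graphs. Arguing on a maximal solution is customary in funnel control \citep{IRS02}. Lemma~\ref{lem:M} is due to \citet{Z25a,Z25b}, and the rank statement in Lemma~\ref{lem:K} is the triangularity observation of ZLD. Both are proved below. What we add is the joint treatment of observer and controller.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:task} recalls the task funnels. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:case} studies a cyclic cluster graph, and Section~\ref{sec:end} concludes.

\section{Preliminaries and Problem Setting}\label{sec:prelim}
\textbf{Notation:} $\norm{\cdot}$ is the Euclidean norm, $|S|$ is the cardinality of a set $S$, and $M\succ0$ means that $M$ is symmetric positive definite. A \emph{performance function} is a positive, bounded $\mathcal C^1$ function on $[0,\infty)$ with bounded derivative.

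We use the following fact \citep[Ch.~II, Thms.~2.1 and~3.1]{Ha02}. Let $F$ be continuous on a relatively open set $\Omega\subseteq[0,\infty)\times\R^{n}$ containing $(0,z_0)$. Then $\dot z=F(t,z)$, $z(0)=z_0$, has a solution, and every solution extends to a maximal one on some interval $[0,\tau)$. If $\tau<\infty$, its graph is contained in no compact subset of $\Omega$.

\subsection{Signal Temporal Logic (STL)}
A non-temporal formula $\psi$ is a conjunction of predicates and negated predicates. It has a real-valued robustness function $\rho^\psi$ \citep{DM10}, and $\psi$ holds wherever $\rho^\psi>0$. As in ZLD, a conjunction is assigned the smooth minimum $-\eta^{-1}\ln\sum_j\exp(-\eta\rho^{\psi_j})\le\min_j\rho^{\psi_j}$, with $\eta>0$. A task $\phi$ has one of three forms, each with a time window $W$:
\[
\begin{array}{ll}
G_{[a,b]}\psi \ \text{(always)}: & W=[a,b],\\
F_{[a,b]}\psi \ \text{(eventually)}: & W=\{t^*\},\\
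F_{[a,b]}G_{[\bar a,\bar b]}\psi: & W=[t^*+\bar a,\,t^*+\bar b],
\end{array}
\]
where the designer picks $t^*\in[a,b]$. By the semantics of $G$ and $F$, a trajectory satisfies $\phi$ if $\rho^\psi>0$ along it throughout $W$.

\subsection{Multi-agent systems}
The agents $i\in\mathcal V=\{1,\dots,N\}$ have states $x_i\in\R^{n_i}$, stacked in $x$, and obey
\begin{equation}\label{eq:dyn}
\dot x_i=f_i(x_i)+g_i(x_i)u_i+w_i(x,t).
\end{equation}

\begin{assumption}\label{as:dyn}
$f_i$ and $g_i$ are locally Lipschitz, $g_ig_i^\top\succ0$ everywhere, and $w_i$ is continuous and bounded.
\end{assumption}

\noindent\textbf{Communication graph:} agents exchange data over a fixed undirected graph $\mathcal G_C$, with distances $D_{ij}$. The set $\NC i$ consists of $i$ and its neighbors. The set $\Nk i$ consists of the agents joined to $i$ by a path of length between $2$ and $k$. Agent $i$ knows both sets.

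\medskip
\noindent\textbf{Task dependency graph:} agent $i$ has a task $\phi_i$, with formula $\psi_i$ and window $W_i$. The directed graph $\mathcal G_T$ has an edge $(i,j)$ when $\phi_i$ depends on $x_j$, and $\NT i$ consists of $i$ and its out-neighbors.

\begin{assumption}\label{as:graphs}
$\mathcal G_C$ is connected, and $\mathcal G_T$ is acyclic apart from self-loops.
\end{assumption}

\subsection{Cluster-induced graph}
Keep the edges of $\mathcal G_T$ whose endpoints communicate, and ignore their directions. The connected components are the \emph{clusters}. We write $\ell(i)$ for the number of the cluster containing $i$. The task of cluster $l$ is $\phi^c_l=\bigwedge_{\ell(i)=l}\phi_i$. The \emph{cluster-induced graph} $\mathcal G'$ has an edge from one cluster to another whenever $\mathcal G_T$ has an edge from an agent of the first to an agent of the second.

\begin{assumption}\label{as:clusters}
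(i) If $j\in\NT i$ and $\ell(j)=\ell(i)$, then $j\in\NC i$. (ii) $\mathcal G'$ is acyclic.
\end{assumption}

Number the clusters so that every edge of $\mathcal G'$ points to a smaller number. Then
\begin{equation}\label{eq:levels}
\ell(j)=\ell(i)\ \text{ for } j\in\NT i\cap\NC i,
\qquad
\ell(j)<\ell(i)\ \text{ for } j\in\NT i\setminus\NC i .
\end{equation}

\subsection{Individual/collaborative tasks}
The argument of $\rho^{\psi_i}$ is $x_{\phi_i}=(x_j)_{j\in\NT i}$. The task is \emph{individual} if $\NT i=\{i\}$ and \emph{collaborative} otherwise. Agent $i$ forms $\hat x_{\phi_i}$ from $x_{\phi_i}$ by replacing each $x_j$, $j\notin\NC i$, with an estimate $\hat x^i_j$. We write $\hat\rho_i=\rho^{\psi_i}(\hat x_{\phi_i})$. In partial derivatives, states and estimates are independent variables.

\subsection{State observer}
Let $k=\max\{D_{ij}:i\in\mathcal V,\ j\in\NT i\setminus\NC i\}$; if this set is empty, there are no estimates. For each $r\in\Nk i$, agent $i$ keeps an estimate $\hat x^i_r$, with error $\tilde x^i_r=\hat x^i_r-x_r$ and disagreement
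\begin{equation}\label{eq:xi}
\xi^i_r=\sum_{j\in\NC i\cap\Nk r}(\hat x^i_r-\hat x^j_r)+|\NC i\cap\NC r|\,(\hat x^i_r-x_r).
\end{equation}
Given performance functions $\rho^i_r$, the $k$-hop PPSO is
\begin{equation}\label{eq:obs}
\dot{\hat x}^i_r=-\frac{J^i_r\epsilon^i_r}{\rho^i_r},\qquad
e^i_r=\frac{\xi^i_r}{\rho^i_r},\qquad
\epsilon^i_r=\ln\frac{1+e^i_r}{1-e^i_r},\qquad
J^i_r=\frac{d\epsilon^i_r}{de^i_r}=\frac{2}{1-(e^i_r)^2}.
\end{equation}
If $n_r>1$, one copy runs for each coordinate of $x_r$; we suppress the coordinate index. The gain $J^i_r$ is that of \citet{Z25b}. ZLD print its logarithm instead, and Proposition~\ref{prop:log} covers that variant.

Stacking over $i\in\Nk r$ turns \eqref{eq:xi} into $\xi_r=M_r\tilde x_r$, with $M_r$ constant and symmetric. Given desired error bounds $\delta^i_r(t)$, the vector $\rho_r=(\rho^i_r)_i$ is designed so that
\begin{equation}\label{eq:obsdesign}
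\norm{\rho_r(t)}\le\lambda_{\min}(M_r)\min_i\delta^i_r(t).
\end{equation}

\begin{lemma}\label{lem:M}
$M_r\succ0$. Under \eqref{eq:obsdesign}, if $|\xi^i_r|<\rho^i_r$ for all $i$, then $|\tilde x^i_r|<\delta^i_r$ for all $i$.
\end{lemma}
\begin{proof}
We have $v^\top M_rv=\sum_{\{i,j\}}(v_i-v_j)^2+\sum_i|\NC i\cap\NC r|\,v_i^2$, where the first sum runs over the edges of $\mathcal G_C$ inside $\Nk r$. Suppose this vanishes. Then $v_i=0$ when $D_{ir}\le2$. Any other $i$ has a neighbor $j\in\Nk r$ closer to $r$, and $v_i=v_j$. Hence $v=0$. The second claim follows from $\norm{\tilde x_r}\le\norm{\xi_r}/\lambda_{\min}(M_r)$.
\end{proof}

\section{Observer-based Task Satisfaction}\label{sec:task}
Each task comes with a constant $\rho^{\max}_i$ and a performance function $\gamma_i$. ZLD take $\gamma_i$ exponential and tune it as in \citet{LSD25}. We need only the outcome of the tuning,
\begin{equation}\label{eq:tuning}
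\gamma_i(t)\le\rho_i^{\max}\quad\text{for }t\in W_i .
\end{equation}
A margin $\rho^t_i$ accounts for the estimation errors.

\begin{assumption}\label{as:margin}
For each $i$ there is a function $\rho_i^t$, either a performance function or zero, such that: (i) whenever $|\tilde x^i_r(t)|<\delta^i_r(t)$ for all $r$, the inequality $\hat\rho_i(t)>\rho^t_i(t)$ implies $\rho^{\psi_i}(x_{\phi_i}(t))>0$; (ii) $\Gamma_i:=\gamma_i-\rho_i^t$ is positive at all times.
\end{assumption}

Thus $\Gamma_i$ is a performance function. The funnel constraints are
\begin{equation}\label{eq:funnels}
-\Gamma_i(t)<\hat\rho_i-\rho_i^{\max}<0,\qquad |\xi^i_r|<\rho^i_r(t)
\qquad(i\in\mathcal V,\ r\in\Nk i).
\end{equation}
By \eqref{eq:tuning}, they give $\hat\rho_i-\rho_i^t>\rho_i^{\max}-\gamma_i\ge0$ on $W_i$. By Lemma~\ref{lem:M} and Assumption~\ref{as:margin}(i), a trajectory that obeys \eqref{eq:funnels} at all times therefore satisfies every $\phi_i$. This leaves the following.

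\begin{problem}\label{prob}
Show that the closed-loop solutions exist and obey \eqref{eq:funnels} for all $t\ge0$.
\end{problem}

\section{Decentralized Observer-based Controller}\label{sec:main}
The controller of ZLD is
\begin{equation}\label{eq:ctrl}
u_i=-g_i(x_i)^\top\sum_{j:\,\ell(j)=\ell(i)}\frac{\partial\hat\rho_j}{\partial x_i}\,\frac{J_j\epsilon_j}{\Gamma_j},
\end{equation}
where
\[
e_j=\frac{\hat\rho_j-\rho_j^{\max}}{\Gamma_j},\qquad
\epsilon_j=\ln\frac{1+e_j}{-e_j},\qquad
J_j=\frac{d\epsilon_j}{de_j}=\frac{-1}{e_j(1+e_j)}.
\]
Let $\mathcal B_i$ be the set on which $-\sup_t\Gamma_i(t)\le\rho^{\psi_i}-\rho_i^{\max}\le0$.

\begin{assumption}\label{as:rob}
Each $\rho^{\psi_i}$ is continuous, and: (i) it is $\mathcal C^1$ near $\mathcal B_i$, with $\partial\rho^{\psi_i}/\partial x_i\ne0$ on $\mathcal B_i$; (ii) $x_i$ is bounded on every subset of $\mathcal B_i$ on which the other arguments of $\rho^{\psi_i}$ are bounded.
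\end{assumption}

For example, the formation task $\rho^{\psi_i}=R^2-\norm{x_i-x_j-d_{ij}}^2$ qualifies when $\rho_i^{\max}<R^2$.

\begin{assumption}\label{as:init}
The constraints \eqref{eq:funnels} hold at $t=0$.
\end{assumption}

Stack all estimates in $\hat x$, and put $z=(x,\hat x)$. Let $\Lambda(z)$ and $\hat\Lambda(z)$ be the Jacobians of $(\hat\rho_1,\dots,\hat\rho_N)$ with respect to $x$ and $\hat x$. Any $z$ that obeys \eqref{eq:funnels} at some time lies in the closed set
\[
K=\bigl\{z:\ \hat x_{\phi_i}\in\mathcal B_i\ \text{ and }\ |\xi^i_r|\le\textstyle\sup_t\rho^i_r(t)\ \text{ for all } i,r\bigr\}.
\]

\begin{lemma}\label{lem:K}
Under Assumptions~\ref{as:graphs} and~\ref{as:rob}, $K$ is compact and $\Lambda$ has full row rank on $K$.
\end{lemma}
\begin{proof}
Order the agents so that $\phi_i$ involves only $i$ and earlier agents. On $K$ the errors $\tilde x_r=M_r^{-1}\xi_r$ are bounded, so the estimates of a bounded state are bounded. Assumption~\ref{as:rob}(ii) then bounds the states one after another. Next, let $\lambda\ne0$, and let $i$ be the last agent with $\lambda_i\neq0$. The $x_i$-block of $\Lambda^\top\lambda$ is $\lambda_i\,\partial\hat\rho_i/\partial x_i\ne0$.
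\end{proof}

\begin{theorem}\label{thm:main}
Consider the MAS \eqref{eq:dyn} with the observer \eqref{eq:obs} and the controller \eqref{eq:ctrl}, designed according to \eqref{eq:obsdesign} and \eqref{eq:tuning}, and let Assumptions~\ref{as:dyn}--\ref{as:init} hold. Then a solution exists, and every maximal solution is defined and obeys \eqref{eq:funnels} for all $t\ge0$. In particular, $|\tilde x^i_r|<\delta^i_r$ at all times, and every cluster task $\phi^c_l$ is satisfied.
\end{theorem}

\begin{proof}
Step~A writes the closed loop as one equation, Step~B rescales it, and Step~C solves Problem~\ref{prob}.

\medskip
\noindent\textbf{Step A (one equation):} Let the index $q$ run over the tasks $i$ and the estimates $(i,r)$. In these two cases set, respectively,
\[
(y_q,\sigma_q,I_q)=\bigl(\hat\rho_i-\rho_i^{\max},\ \Gamma_i,\ (-1,0)\bigr),
\qquad
(y_q,\sigma_q,I_q)=\bigl(\xi^i_r,\ \rho^i_r,\ (-1,1)\bigr).
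\]
In both cases $e_q=y_q/\sigma_q$, and $e_q\mapsto\epsilon_q$ is an increasing bijection $I_q\to\R$ with derivative $J_q$. Put $\nu_q=J_q\epsilon_q/\sigma_q$, and split $\nu=(\nu_T,\nu_O)$ into its task and observer parts. By \eqref{eq:levels}, $\partial\hat\rho_j/\partial x_i=0$ unless $\ell(j)=\ell(i)$. So, with $\Theta=\diag(g_ig_i^\top)$, the closed loop is
\begin{equation}\label{eq:loop}
\dot x=f+w-\Theta\Lambda^\top\nu_T,\qquad \dot{\hat x}=-\nu_O .
\end{equation}
It is defined and continuous on the relatively open set $\Omega$ of pairs $(t,z)$ that obey \eqref{eq:funnels}, and $(0,z(0))\in\Omega$.

Write \eqref{eq:xi} as $\xi=M\hat x-Bx$, where $M=\diag(M_r)$ and row $(i,r)$ of $B$ involves only $x_r$. Substituting \eqref{eq:loop} in $\sigma_q\dot e_q=\dot y_q-\dot\sigma_qe_q$ gives
\begin{equation}\label{eq:error}
\sigma_q\dot e_q=(-A\nu+d)_q,\qquad
A=\begin{bmatrix}\Lambda\Theta\Lambda^\top&\hat\Lambda\\-B\Theta\Lambda^\top&M\end{bmatrix},\qquad
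d=\begin{bmatrix}\Lambda\\-B\end{bmatrix}(f+w)-(\dot\sigma_qe_q)_q .
\end{equation}
The matrix $A(z)$ is continuous on the compact set $K$, and $d$ is bounded on $\Omega$.

\medskip
\noindent\textbf{Step B (scaling):} For $\theta\in(0,1)$ let $P=\diag(p_q)$, where
\[
p_i=\theta^{2\ell(i)},\qquad p_{(i,r)}=\theta^{2\ell(r)+1}.
\]
Passing from $A$ to $PAP^{-1}$ multiplies the entry $(q,q')$ by $p_q/p_{q'}$. By \eqref{eq:levels}, the nonzero entries are of three kinds.
\begin{itemize}
\item In $\Lambda\Theta\Lambda^\top$ and $M$, the indices are two tasks of one cluster or two estimates of one agent. The factor is $1$.
\item In $\hat\Lambda$, we have $q=i$ and $q'=(i,r)$ with $\ell(r)<\ell(i)$. The factor is at most $\theta$.
\item In $B\Theta\Lambda^\top$, we have $q=(i,r)$ and $q'=j$ with $\ell(j)=\ell(r)$. The factor is $\theta$.
\end{itemize}
Hence $PAP^{-1}\to\diag(\Lambda\Theta\Lambda^\top,M)$ uniformly on $K$ as $\theta\to0$. By Lemmas~\ref{lem:M} and~\ref{lem:K}, the limit is uniformly positive definite on $K$. We can therefore fix $\theta$ and $c>0$ such that
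\begin{equation}\label{eq:pd}
v^\top PA(z)P^{-1}v\ge c\norm v^2\quad\text{for all $v$ and all $z\in K$.}
\end{equation}

\noindent\textbf{Step C (no exit):} Take a maximal solution, defined on $[0,\tau)$. Let $V=\frac12\norm{P\epsilon}^2$, $v=P\nu$ and $C=\sup_\Omega\norm{Pd}$. By \eqref{eq:error} and \eqref{eq:pd},
\begin{equation}\label{eq:V}
\dot V=\sum_qp_q^2\,\nu_q\,\sigma_q\dot e_q=-v^\top PAP^{-1}v+v^\top Pd\le-c\norm v^2+C\norm v\le\frac{C^2}{4c}.
\end{equation}
If $\tau<\infty$, then $V$ is bounded, so each $e_q$ stays in a compact subinterval of $I_q$. Since also $(t,z)\in[0,\tau]\times K$, the graph of the solution lies in a compact subset of $\Omega$, which is impossible. Thus $\tau=\infty$, and \eqref{eq:funnels} holds at all times. The remaining claims were derived from \eqref{eq:funnels} in Section~\ref{sec:task}.
\end{proof}

\begin{remark}
Since $|\nu_q|\ge2|\epsilon_q|/\sup_t\sigma_q$, the first inequality in \eqref{eq:V} gives $\dot V<0$ for large $V$. So $\epsilon$ is bounded on $[0,\infty)$, and so are the inputs if the widths $\sigma_q$ stay away from zero.
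\end{remark}

\begin{remark}
Steps A--C need only that $\Gamma_i$ be positive, bounded and Lipschitz, with \eqref{eq:V} holding almost everywhere. They therefore cover the design of ZLD in which each conjunct of $\psi_i$ has its own width and $\Gamma_i>0$ is the minimum, or the smooth minimum, of these widths. The argument of Section~\ref{sec:task} then applies to each conjunct, whose estimated robustness is at least $\hat\rho_i$.
\end{remark}

We now recover Theorem~23 of ZLD as it is printed. Assumptions~\ref{as:dyn}, \ref{as:graphs}, \ref{as:clusters}(i), \ref{as:margin} and~\ref{as:init} are their Assumptions 1--3, 7, 13, 15 and 22. Their Assumption~21 is not needed. Their Assumption~19, together with their rule for choosing $\rho_i^{\max}$, is the following.
\begin{itemize}
\item[(Z)] Each $\rho^{\psi_i}$ is concave and has bounded superlevel sets. Away from its global maximizers it is $\mathcal C^1$, with $\partial\rho^{\psi_i}/\partial x_i\neq0$. Moreover, $0<\rho_i^{\max}<\sup\rho^{\psi_i}$.
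\end{itemize}

\begin{proposition}\label{prop:printed}
Condition \textup{(Z)} implies Assumptions~\ref{as:rob} and~\ref{as:clusters}(ii).
\end{proposition}
\begin{proof}
A finite concave function is continuous, and $\mathcal B_i$ is bounded and contains no maximizer. This gives Assumption~\ref{as:rob}. Now suppose that $\rho^{\psi_i}$ has arguments other than $x_i$. For any value of these, it attains a maximum over $x_i$, and by the gradient condition that point is a global maximizer. The global maximizers then form an unbounded superlevel set, contrary to (Z). So all tasks are individual, and $\mathcal G'$ has no edges.
\end{proof}

\begin{remark}
Taken literally, (Z) thus excludes collaborative tasks, which is why we work with Assumption~\ref{as:rob}. For such tasks, Remark~20 of ZLD obtains well-posedness by adding a predicate that bounds the states known to agent $i$. These include $x_i$, so Assumption~\ref{as:rob}(ii) holds under that reading too.
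\end{remark}

It remains to treat the logarithm in the printed observer gain, which appears to be a misprint.

\begin{proposition}\label{prop:log}
Theorem~\ref{thm:main} also holds with $J^i_r=\ln\bigl(2/(1-(e^i_r)^2)\bigr)$ in \eqref{eq:obs}.
\end{proposition}
\begin{proof}
Define $\nu$ with this gain. Then \eqref{eq:loop}--\eqref{eq:pd} are unchanged. Let $U_q(e_q)\ge0$ be the primitive of $J_q\epsilon_q$ that vanishes at the midpoint of $I_q$. It increases strictly towards both endpoints. For an index set $S$ with complement $S^c$, put $V_S=\sum_{q\in S}p_q^2U_q$. As in \eqref{eq:V}, there is a constant $C'$ such that
\[
\dot V_S\le-c\norm{v_S}^2+C'(1+\norm{v_{S^c}})\norm{v_S}.
\]
Suppose $\tau<\infty$. Taking all indices in $S$ gives $\dot V_S\le-\frac c2\norm v^2+C'^2/(2c)$, so $\int_0^\tau\norm v^2dt<\infty$. By \eqref{eq:loop}, $\dot z$ is integrable, so $z$ and every $e_q$ converge as $t\to\tau$. Now let $S$ consist of those $q$ for which $e_q$ tends to an endpoint of $I_q$. It is nonempty, since the solution is maximal. Then $v_{S^c}$ is bounded and $\norm{v_S}\to\infty$, so $V_S$ decreases near $\tau$. But near $\tau$ each term of $V_S$ lies strictly below its limit, finite or infinite. This is a contradiction.
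\end{proof}

\section{Case Study}\label{sec:case}
Remark~6 of ZLD states that $\mathcal G'$ is acyclic whenever $\mathcal G_T$ is. The following example shows that this can fail, and that Theorem~\ref{thm:main} is false without Assumption~\ref{as:clusters}(ii).

Four scalar agents $\dot x_i=u_i$ communicate along the path $1$--$2$--$4$--$3$. Their tasks are $G_{[1,2]}\psi_i$, with
\[
\rho^{\psi_1}=x_1+x_2-3x_4,\qquad \rho^{\psi_2}=x_2,\qquad
\rho^{\psi_3}=x_3+x_4-3x_2,\qquad \rho^{\psi_4}=x_4 .
\]
The task graph is acyclic, but each of the clusters $\{1,2\}$ and $\{3,4\}$ depends on the other. Here $k=2$ and $\xi^i_r=\tilde x^i_r$. Choose the constants $\rho^i_r=\delta^i_r=1$, $\rho_i^{\max}=5$, $\gamma_i=4$ and $\rho^t_i=3$, so that $\Gamma_i=1$. Start from
\[
x_1=x_3=\hat x^4_1=\hat x^2_3=17.5,\qquad x_2=x_4=4.8,\qquad \hat x^1_4=\hat x^3_2=5.77 .
\]
Then $e_1(0)=-0.01$, $e_2(0)=-0.2$ and $\xi^1_4(0)=0.97$. All hypotheses of Theorem~\ref{thm:main} hold except Assumption~\ref{as:clusters}(ii).

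The closed loop is smooth, so its solution is unique and keeps the symmetry $1\leftrightarrow3$, $2\leftrightarrow4$. Along it, $\dot x_1=-\nu_1$ and $\dot x_2=-\nu_1-\nu_2$. The quantity
\[
L=-e_1+3(1-\xi^1_4)=2x_2-x_1+8
\]
satisfies $L>-e_1>0$ by \eqref{eq:funnels}, and $L(0)=0.1$. While $L<0.2$ and $e_2>-0.5$, we have $\nu_1>4\ln4>1$ and $\nu_2>0$. Hence
\[
\dot L=-\nu_1-2\nu_2<-1,\qquad \dot e_2-\dot L=\nu_2>0 .
\]
It follows that $L\le0.1-t$ and $e_2>e_2-L\ge-0.3$, so both conditions persist. Since $L>0$, the solution ceases to exist by time $0.1$, before the task window opens. The argument applies to either observer gain.

\section{Conclusion and Future Work}\label{sec:end}
We proved the task satisfaction theorem of ZLD, together with the observer bounds, from one Lyapunov inequality under Assumptions~\ref{as:dyn}--\ref{as:init}. Acyclicity of the cluster graph served only to construct the weights in \eqref{eq:pd}. A natural next step is to determine which cyclic couplings still admit such weights.

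\begin{thebibliography}{99}

\bibitem[Barker et~al.(1978)]{BBP78}
G.~P. Barker, A.~Berman and R.~J. Plemmons.
Positive diagonal solutions to the Lyapunov equations.
\emph{Linear and Multilinear Algebra}, 5:249--256, 1978.

\bibitem[Bechlioulis and Rovithakis(2008)]{BR08}
C.~P. Bechlioulis and G.~A. Rovithakis.
Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance.
\emph{IEEE Transactions on Automatic Control}, 53:2090--2099, 2008.

\bibitem[Donz\'e and Maler(2010)]{DM10}
A.~Donz\'e and O.~Maler.
Robust satisfaction of temporal logic over real-valued signals.
In \emph{Proc. FORMATS}, 92--106, 2010.

\bibitem[Hartman(2002)]{Ha02}
P.~Hartman.
\emph{Ordinary Differential Equations}. SIAM, 2nd edition, 2002.

\bibitem[Ilchmann et~al.(2002)]{IRS02}
A.~Ilchmann, E.~P. Ryan and C.~J. Sangwin.
Tracking with prescribed transient behaviour.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 7:471--493, 2002.

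\bibitem[Khalil(2002)]{Kh02}
H.~K. Khalil.
\emph{Nonlinear Systems}. Prentice Hall, 3rd edition, 2002.

\bibitem[Lindemann and Dimarogonas(2021)]{LD21}
L.~Lindemann and D.~V. Dimarogonas.
Funnel control for fully actuated systems under a fragment of signal temporal logic specifications.
\emph{Nonlinear Analysis: Hybrid Systems}, 39:100973, 2021.

\bibitem[Liu et~al.(2025)]{LSD25}
S.~Liu, A.~Saoud and D.~V. Dimarogonas.
Controller synthesis of collaborative signal temporal logic tasks for multi-agent systems via assume-guarantee contracts.
\emph{IEEE Transactions on Automatic Control}, 2025. arXiv:2309.13499.

\bibitem[Maler and Nickovic(2004)]{MN04}
O.~Maler and D.~Nickovic.
Monitoring temporal properties of continuous signals.
In \emph{Proc. FORMATS/FTRTFT}, 152--166, 2004.

\bibitem[Zaccherini et~al.(2025a)]{Z25a}
T.~Zaccherini, S.~Liu and D.~V. Dimarogonas.
Communication-aware multi-agent systems control based on $k$-hop distributed observers.
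arXiv:2503.07246, 2025.

\bibitem[Zaccherini et~al.(2025b)]{Z25b}
T.~Zaccherini, S.~Liu and D.~V. Dimarogonas.
Robust estimation and control for heterogeneous multi-agent systems based on decentralized $k$-hop prescribed performance observers.
arXiv:2511.09269, 2025.

\bibitem[Zaccherini et~al.(2026a)]{Z26a}
T.~Zaccherini, S.~Liu and D.~V. Dimarogonas.
Observer-based control of multi-agent systems under STL specifications.
arXiv:2602.05586, 2026.

\bibitem[Zaccherini et~al.(2026b)]{Z26b}
T.~Zaccherini, S.~Liu and D.~V. Dimarogonas.
Control of multi-agent systems under STL specifications based on prescribed performance observers.
arXiv:2604.22315, 2026.

\bibitem[Zaccherini et~al.(2026c)]{Z26c}
T.~Zaccherini, S.~Liu and D.~V. Dimarogonas.
Observer-based control for multi-agent systems under communication-task graph mismatch and directed switching topologies.
arXiv:2610.28094, 2026.

\end{thebibliography}
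\end{document}
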